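# Exponentially Many Local Minima in the Sample Average Approximation of After-Tax Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample average approximation (SAA) of minimum variance portfolio selection under a two-bracket progressive tax. The portfolio is fully invested in $M$ assets and short sales are allowed. Returns are normal with a common mean and any nonsingular covariance matrix, sampling is iid, and the tax threshold lies above the mean. The true problem then has exactly one stationary point. We prove that for every sample size $N\ge CM$, with probability at least $1-Ce^{-cM}$, the SAA problem has between $e^{cM}$ and $e^{CM}$ local minimizers, which form a set of normalized diameter of order $M/N$. The constants depend only on the normalized threshold and tax increment. When $N/M$ tends to a finite limit greater than one, we determine the typical exponential growth rate to first order in the tax increment. The lower bounds rest on a family of perturbed problems whose global minimizers are exact local minimizers of the SAA problem.

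**Key words.** Variance minimization, sample average approximation, progressive tax, local minima, lower bounds.

## 1 Introduction

Mean-variance portfolios are often computed from a sample of returns by a local optimization method. Before tax this is harmless, because the sample variance is convex in the portfolio. A progressive tax destroys the convexity, and it is natural to ask whether a large sample removes the resulting local minima.

Xu and Zhang [15] study the exponential convergence of global SAA solutions of mean-variance problems, and the convergence of their KKT points, for functions with Lipschitz gradients. In their portfolio model they introduce the tax

$$T(y)=\tau_1y+(\tau_2-\tau_1)(y-\beta)_+ \tag{1.1}$$

on a profit $y$. They then replace it by a smooth tax, because its kink might cause numerical difficulties. In this paper we keep the kink and quantify its effect. The true problem is

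$$\min_x\ \mathrm{Var}\,[x^T\xi-T(x^T\xi)]\quad\text{s.t.}\quad \mathbf 1^Tx=1, \tag{1.2}$$

where $\xi\sim\mathcal N(m\mathbf 1,\Sigma)$ is the vector of net returns of $M$ assets. Given an iid sample $\xi^1,\dots,\xi^N$, put $Y_i(x)=x^T\xi^i-T(x^T\xi^i)$. The SAA problem is

$$\min_x\ \frac1{N-1}\sum_{i=1}^N\Big(Y_i(x)-\frac1N\sum_{j=1}^NY_j(x)\Big)^2\quad\text{s.t.}\quad\mathbf 1^Tx=1. \tag{1.3}$$

Suppose that $\Sigma$ is positive definite, $0\le\tau_1<\tau_2<1$ and $\beta>m$. Define

$$\nu^2=\frac1{\mathbf 1^T\Sigma^{-1}\mathbf 1},\qquad b=\frac{\beta-m}{\nu},\qquad \Delta=\frac{\tau_2-\tau_1}{1-\tau_1}.$$

The only stationary point of (1.2) is $x^*=\nu^2\Sigma^{-1}\mathbf 1$, and it is nondegenerate. We prove two results about the set $\mathcal L$ of local minimizers of (1.3).

First, there are constants $c,C>0$, depending only on $b$ and $\Delta$, such that for **every** $N\ge CM$,

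$$\mathrm{Prob}\{e^{cM}\le|\mathcal L|\le e^{CM}\}\ge1-Ce^{-cM}.$$

With the same probability, $\mathcal L$ lies within $C\sqrt{M/N}$ of $x^*$ and has diameter of order $M/N$, in the norm $\sqrt{x^T\Sigma x}/\nu$ (Theorem 3.1). Thus the local solutions approach the true solution, but this cannot be improved to uniqueness, or even to a subexponential number of local solutions, by increasing the sample size.

Second, if $M\to\infty$ with $N/M\to\alpha\in(1,\infty)$ and $b,\Delta$ fixed, then with probability tending to one

$$\frac{\log_2|\mathcal L|}{M}=\Delta\,\big(z\varphi(z)+o(1)\big),\qquad z=\frac b{\sqrt{1-1/\alpha}}. \tag{1.4}$$

Here $\varphi$ is the standard normal density and $o(1)$ refers to $\Delta\to0$ (Theorem 4.1).

For smooth losses the picture is different. Mei, Bai and Montanari [10] give conditions under which sample and true stationary points correspond one to one once $N$ is of order $M\log M$. Montanari and Saeed [11] study such trivialization when $N$ is proportional to $M$. In that regime Maillard, Ben Arous and Biroli [9] and Asgari, Montanari and Saeed [1] analyze expected numbers of critical points or local minima by Kac–Rice formulas. An expectation gives no lower bound on the typical number, which [9] treats by the nonrigorous replica method. Auer, Herbster and Warmuth [2] obtain exponentially many local minima for a single neuron with specially constructed data.

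For nonsmooth losses, Qi, Cui, Liu and Pang [12] prove consistency of stationary points. The closest work we know is that of Wang, Díaz and Jiang [14]. They show that a benign population landscape need not pass to a nonsmooth empirical risk, using Kac–Rice formulas for the first two moments of the number of minima near a sphere of population saddle points. Our results have three features which, to our knowledge, have not been obtained together: (a) the minima occur next to the unique, nondegenerate minimizer of the true problem; (b) the bounds hold with exponentially high probability, uniformly in $N\ge CM$; (c) the typical growth rate is identified to leading order in (1.4).

Several ingredients have precedents. Counting a set by optimizing random linear functions over it is due to Barvinok [3]. Perturbing the disorder to produce many near-optimal states is the method of Chatterjee [5] and of Ding, Eldan and Zhai [8]. Lemma 2.1 resembles the single-point test in Hartigan's clustering method [13], and Lemma 3.1 is a first-moment estimate of Kac–Rice type. What makes these ideas effective here is that a perturbation of the kinks produces exact local minimizers.

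Section 2 reformulates the problem and constructs the perturbation. Sections 3 and 4 prove the two theorems. Section 5 treats smoothed taxes and portfolio constraints.

We write $\|\cdot\|$ for the Euclidean and operator norms, $|S|$ for the cardinality of a set, $e_i$ for a coordinate vector and $\bar y$ for the average of the entries of $y$. We use four standard facts [4, 7].

- **(F1)** With probability at least $1-2e^{-t^2/2}$, a $k\times l$ standard normal matrix $G$ satisfies $\sqrt k-\sqrt l-t\le\|Gy\|\le\sqrt k+\sqrt l+t$ for all unit vectors $y$.
- **(F2)** If $\mathbb E|X|^j\le j!\,vL^{j-2}$ for $j\ge2$, then the mean of $k$ independent copies of $X$ differs from $\mathbb EX$ by more than $t$ with probability at most $2\exp(-ck\min\{t^2/v,t/L\})$.
- **(F3)** An $L$-Lipschitz function of a standard normal vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.
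- **(F4)** If $S\subset\{\pm1\}^k$ and $w$ is uniform on $\{\pm1\}^k$, then $\mathbb E\max_{\sigma\in S}\sigma^Tw\le\sqrt{2k\log|S|}$.

## 2 Exact perturbation

### 2.1 Reformulation

The following assumption is in force throughout.

**Assumption 2.1** *The sample is iid $\mathcal N(m\mathbf 1,\Sigma)$ with $\Sigma$ positive definite, $N\ge M\ge2$, $0\le\tau_1<\tau_2<1$ and $\beta>m$.*

Let $n=M-1$ and $s=1-\Delta$. Let the columns of $Q$ be a $\Sigma$-orthonormal basis of $\mathbf 1^\perp$, and write a feasible portfolio as $x=x^*+\nu Qu$ with $u\in\mathbb R^n$. Since $\Sigma x^*=\nu^2\mathbf 1$,

$$x^T\xi^i=m+\nu h_i(u),\qquad h_i(u)=Z_i+a_i^Tu,$$

where the $(Z_i,a_i)$ are independent standard normal vectors in $\mathbb R^{n+1}$. Moreover $Y_i=(1-\tau_1)(m+\nu H(h_i))$, where $H(h)=h-\Delta(h-b)_+$. Hence (1.3) amounts to minimizing

$$F(u)=\frac12\sum_{i=1}^N\big(H(h_i(u))-\theta(u)\big)^2,\qquad\theta(u)=\frac1N\sum_{i=1}^NH(h_i(u)).$$

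We identify $\mathcal L$ with the set of local minimizers of $F$.

Let $A$ be the matrix with rows $a_i^T$, and $P$ the orthogonal projection onto its range. Call $u$ *regular* if $h_i(u)\ne b$ for all $i$, and call $\sigma(u)=(\mathrm{sign}(h_i(u)-b))_i$ its *pattern*. Almost surely $A$ has rank $n$ and no zero row, and its range contains no vector in $\{1,1/s\}^N$. We assume this from now on. Then $F$ is coercive, and it is a strictly convex quadratic on the set of points with a given pattern. Regular local minimizers are therefore strict and have distinct patterns.

By Clarke's chain rule [6], every $u\in\mathcal L$ satisfies

$$A^T\rho=0,\qquad\rho_i=(H(h_i)-\theta)S_i, \tag{2.5}$$

where $S_i=1$ if $h_i<b$, $S_i=s$ if $h_i>b$, and $S_i\in[s,1]$ if $h_i=b$. At any regular point, $\nabla F=A^T\rho$.

**Proposition 2.1** *The true objective $V(u)=\frac12\mathrm{Var}\,H(h_1(u))$ equals $V_0(\|u\|^2)$, where $V_0$ is smooth, does not depend on $n$, and satisfies $V_0'\ge1/24$. In particular, $u=0$ is its only stationary point.*

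**Proof.** Let $\varsigma^2=1+\|u\|^2$, $h=h_1(u)$ and $y=b/\varsigma$. Differentiation in $\varsigma$ and Gaussian integration by parts give

$$2\varsigma^2V_0'=\mathrm{Cov}(H(h),hH'(h))=\varsigma^2\Big[\mathbb EH'(h)^2-\Delta\big(y+\Delta\mathbb E(Z_1-y)_+\big)\varphi(y)\Big]. \tag{2.6}$$

Since $y>0$, the bracket is at least $\frac12-\varphi(1)-\varphi(0)^2>\frac1{12}$. ∎

By the mean value theorem, $V(u+x)-V(u)-\nabla V(u)^Tx$ equals $V_0'(y)\|x\|^2+2(V_0'(y)-V_0'(\|u\|^2))u^Tx$ for some $y$ between $\|u\|^2$ and $\|u+x\|^2$. Thus, for $\|x\|$ bounded by a given constant and $\|u\|$ small enough,

$$V(u+x)-V(u)-\nabla V(u)^Tx\ge\|x\|^2/30. \tag{2.7}$$

### 2.2 Moving the kinks

For $\kappa>0$ and $t\in\mathbb R^N$, define

$$F_t(u)=F(u)+\kappa\sum_{i=1}^N\big(|h_i(u)-b|-|h_i(u)-b+t_i|\big).$$

This function is concave in $t$, and $|F_t-F|\le\kappa\sum_i|t_i|$.

**Lemma 2.1** *Let $u$ be a local minimizer of $F_t$ with $\Delta(b-\theta(u))\ge2\kappa$, and put $m_i=|h_i(u)-b+t_i|$. Then every $m_i$ is positive, and*

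$$F_t(u')\le F_t(u)+\tfrac12\|A(u'-u)\|^2\quad\text{for all }u'. \tag{2.8}$$

*If $u$ is a global minimizer, then $m_i\ge\kappa P_{ii}$ for all $i$.*

**Proof.** Let $\ell(h)=\frac12(H(h)-\theta(u))^2+\kappa|h-b|$. Away from $b$ we have $\ell''\le1$, and at $b$ the derivative jumps by $2\kappa-\Delta(b-\theta(u))\le0$. So $\ell(h)-h^2/2$ is concave, and there are numbers $p_j$ with $\ell(h_j+y)\le\ell(h_j)+p_jy+y^2/2$ for all $y$.

Choose signs $\epsilon_j$ with $\epsilon_j(h_j-b+t_j)=m_j$, and let $v=A(u'-u)$. Replacing $\theta(u')$ by $\theta(u)$ can only increase $F(u')$. Using $|y|=y+2(-y)_+$ for index $i$, and $|y|\ge y$ for the others, we obtain

$$F_t(u')-F_t(u)\le(p-\kappa\epsilon)^Tv+\tfrac12\|v\|^2-2\kappa(-\epsilon_iv_i-m_i)_+.$$

Local minimality forces $P(p-\kappa\epsilon)=0$, which gives (2.8). For $v=-\lambda\epsilon_iPe_i$, the right side is at most $\lambda^2P_{ii}/2-2\kappa(\lambda P_{ii}-m_i)$. Small $\lambda>0$ shows that $m_i>0$. For a global minimizer, $\lambda=2\kappa$ gives $m_i\ge\kappa P_{ii}$. ∎

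Taking $t=0$ and $\kappa$ small shows that every $u\in\mathcal L$ with $\theta(u)<b$ is regular.

**Proposition 2.2** *Suppose that $|t_i|<\kappa P_{ii}$ for all $i$. Let $u$ be a global minimizer of $F_t$ with $\Delta(b-\theta(u))\ge2\kappa$. Then $u$ is a regular local minimizer of $F$, and*

$$F_t(u)=F(u)-\kappa\,\sigma(u)^Tt,\qquad|h_i(u)-b|\ge\kappa P_{ii}-\sigma_i(u)t_i. \tag{2.9}$$

**Proof.** Lemma 2.1 gives $m_i\ge\kappa P_{ii}>|t_i|$. Hence $h_i-b$ and $h_i-b+t_i$ have the same nonzero sign near $u$, and $F_t-F$ is the constant $-\kappa\sigma(u)^Tt$ there. Also $|h_i(u)-b|=m_i-\sigma_i(u)t_i$. ∎

## 3 The number of local minimizers

In this section $c$ and $C$ denote positive constants that depend only on $(b,\Delta)$ and may change from line to line. We assume that $n$ and $N/n$ exceed large constants of this kind, and we set

$$\kappa=\Delta b/4,\qquad\delta=\kappa n/(16N).$$

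We will move the kinks of about $n$ scenarios by $\pm\delta$ and show that this lowers the optimal value substantially. These scenarios must lie near the threshold at the optimum, so their choice depends on the sample. To retain some randomness after choosing them, we introduce

$$\tilde Z=\sqrt{1-r^2}\,Z+r\zeta,\qquad r=Kn/N,$$

where $\zeta$ is an independent standard normal vector and $K$ is a large constant. A tilde marks objects computed from $(\tilde Z,A)$, which has the same law as $(Z,A)$.

Split the indices into two halves whose sizes differ by at most one. Let $G=[Z,A]$ and $R_0=2(3+b)/s$. Let $E_0$ be the event that:

- $\|G\|\le2\sqrt N$;
- the mean row of $G$ has norm at most $b/(4+4R_0)$;
- each half of $G$, after subtraction of its own mean row, has least singular value at least $\sqrt N/2$.

By (F1), $\mathrm{Prob}(E_0)\ge1-Ce^{-cN}$.

**Lemma 3.1**

*(i) On $E_0$, all points of $\mathcal L$, and all global minimizers of $F_t$ with $\max_i|t_i|\le\delta$, have norm at most $R_0$. Moreover $-C\le\theta(u)\le b/4$ for $\|u\|\le R_0$.*

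*(ii) With probability at least $1-Ce^{-cn}$, we have $|\mathcal L|\le e^{Cn}$, and all points of $\mathcal L$ have norm less than $\varrho=C\sqrt{n/N}$.*

*(iii) Let $O\subset\mathbb R^n$ be a measurable random set determined by the variables $(Z_i,a_i,\zeta_i)$ of one half. Suppose that each regular point of $O$ is interior to $O$, and that $\mathrm{Prob}\{u\in O\}\le q$ for $\|u\|<\varrho$. Then the probability that $E_0$ holds and some $u\in\mathcal L\cap O$ has $\|u\|<\varrho$ is at most $C^nq$.*

**Proof.** Part (i). Since $|H(h)-H(h')|\ge s|h-h'|$, on $E_0$ we have, for each half $J$,

$$2F\ge\frac{s^2N\varsigma^2}4,\qquad\sum_{i\in J}\rho_i^2\ge\frac{s^4N}4,\qquad\|\rho\|^2\le2F\le4N\varsigma^2, \tag{3.10}$$

where $\varsigma^2=1+\|u\|^2$. For $u\in\mathcal L$, the identity $S_ih_i=H(h_i)-(1-S_i)b$ and (2.5) give

$$2F-b\sqrt{2FN}\le\rho^Th=\rho^TZ\le2\sqrt{2FN}.$$

A global minimizer of $F_t$ has $F\le F(0)+2\kappa\delta N\le4N$. In both cases $\sqrt{2F}\le(3+b)\sqrt N$, so $\|u\|\le R_0$. The bounds on $\theta$ follow from $-|h|\le H(h)\le h$. In particular, all points of $\mathcal L$ are regular.

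Part (ii). On $E_0$, the Hessian of $F$ has norm at most $4N$ near each point of $\mathcal L$. Let $B_\eta$ be a ball of radius $\eta$. If the points of $\mathcal L\cap O$ are interior to $O$, then

$$|\mathcal L\cap O|\le\liminf_{\eta\to0}\frac1{\mathrm{vol}\,B_\eta}\int_{O\cap\{\|u\|\le R_0+1\}}1\{\|\nabla F(u)\|\le4N\eta\}\,du. \tag{3.11}$$

Fix $u$ with $\|u\|\le R_0+1$, and condition on $h=h(u)$. The rows $a_i$ are then independent normal vectors with means $h_iu/\varsigma^2$ and covariance $I-uu^T/\varsigma^2$, whose determinant is $\varsigma^{-2}$. So $\nabla F(u)$ is normal with mean $(\rho^Th)u/\varsigma^2$ and covariance $\|\rho\|^2(I-uu^T/\varsigma^2)$.

The quantity $\rho^Th/N$ is the sample version of the covariance in (2.6). By (F2), it is at least $c$ outside an event of probability $Ce^{-cN}$. When this bound and (3.10) hold, the conditional density of $\nabla F(u)$ on the ball of radius $4N\eta$ about zero is at most

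$$(C/\sqrt N)^n\exp\big(-cN(c\|u\|-4\eta)_+^2\big).$$

Under (3.10) alone it is at most $(C/\sqrt N)^n$. Note that (3.10) is a condition on $h$ only. Since $\|u\|$ is bounded, Fatou's lemma and (3.11) give, for deterministic open $O$,

$$\mathbb E\big[|\mathcal L\cap O|\,1_{E_0}\big]\le(C\sqrt N)^n\int_Oe^{-cN\|u\|^2}du.$$

The right side is at most $C^n$ for $O=\mathbb R^n$. It is at most $e^{-n}$ for $O=\{\|u\|>\varrho/2\}$ if the constant in $\varrho$ is large. Markov's inequality proves (ii).

Part (iii). Condition on $h(u)$ and on all variables of the half that determines $O$. Under (3.10), the rows of the other half still give $\nabla F(u)$ a density bounded by $(C/\sqrt N)^n$. So (3.11) bounds the probability by $(C\sqrt N)^nq\,\mathrm{vol}\,B_\varrho\le C^nq$. ∎

Part (iii) transfers estimates at fixed points to all local minimizers, at a cost that does not grow with $N$. We apply it to the index set

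$$I(u)=\{i:\ |h_i(u)-b|<r,\ |Z_i|\le b+1,\ \|a_i\|^2\ge n/2\}$$

and to the growth of $F$ and $\tilde F$. Let $A_I$ be the submatrix of $A$ with rows in $I$.

**Lemma 3.2** *There are $c_1,C_1>0$, depending only on $(b,\Delta)$, with the following property. Let $\varepsilon\in(0,1)$, let $K$ be large enough in terms of $\varepsilon$, and let $N/n$ be large enough in terms of $K$. With probability at least $1-Ce^{-cn}$, every $u\in\mathcal L$ satisfies:*

*(a) $c_1Nr\le|I(u)|\le C_1Nr$ and $\|A_{I(u)}\|^2\le C_1Nr$;*

*(b) if $\|u'\|\le R_0$ and $R=\|u'-u\|\ge\varepsilon r$, then some $u''$ with $\|u''-u'\|\le R/40$ satisfies*

$$\min\{F(u'')-F(u),\ \tilde F(u'')-\tilde F(u)\}\ge NR^2/50.$$

The proof is in the appendix. We now fix $\varepsilon\in(0,1)$ so that $2C_1\varepsilon^2/c_1\le p_0/4$, where $p_0=\mathrm{Prob}\{4<\zeta_1<5\}$.

Let $u_0$ be a global minimizer of $F$, chosen as a measurable function of $(Z,A)$. Put

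$$I'=\{i\in I(u_0):|\zeta_i|\le5\},\qquad B=\{u:\|u-u_0\|\le\varepsilon r\},\qquad\Phi(t)=\min_{u\in B}\tilde F_t(u).$$

Let $w$ be an independent uniform sign vector, and let $w_S$ agree with $w$ on $S$ and vanish elsewhere. Define

$$\Gamma_S=\Phi(0)-\mathbb E_w\Phi(\delta w_S).$$

Since $\Phi$ is concave, $\Gamma_S$ increases with $S$.

**Lemma 3.3** *For each fixed large $K$, and $N/n$ large enough, we have $\Gamma_{I'}\ge cN\delta^2$ with probability at least $1-Ce^{-cn/K^3}$.*

**Proof.** Condition on $(Z,A)$, on $I'$ and on $(\zeta_i)_{i\notin I'}$. Outside an event of probability $Ce^{-cn}$, these data satisfy $E_0$, $\|u_0\|<\varrho$, Lemma 3.2(a) at $u_0$, $|I'|\ge|I(u_0)|/2$ and $\sum_{i\notin I'}\zeta_i^2\le4N$. Fix such data. The remaining $\zeta_i$ are independent standard normal variables conditioned to $[-5,5]$. For all their values, $\|\tilde Z-Z\|\le8r\sqrt N$, so $-C\le\tilde\theta\le b/2$ on $B$.

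For $i\in I'$ and $u\in B$, write

$$\tilde h_i(u)-b=o_i+r\zeta_i+v_i(u),\qquad v_i(u)=a_i^T(u-u_0),\qquad|o_i|\le2r. \tag{3.12}$$

We have $\sum_{i\in I'}v_i(u)^2\le C_1\varepsilon^2Nr^3$. So for each $u\in B$, at most $p_0|I'|/4$ indices in $I'$ have $|v_i(u)|>r$.

*Step 1: choice of a scenario.* Let $S\subset I'$ with $|S|\le|I'|/2$, and let $t=\delta w_S$. Let $E_i$ be the event that every minimizer of $\tilde F_t$ on $B$ has $|v_i|>r$. Then $\sum_{i\in I'}\mathrm{Prob}(E_i)\le p_0|I'|/4$, so some $i\in I'\setminus S$ has $\mathrm{Prob}(E_i)\le p_0/2$. Fix this $i$.

With probability at least $1/2$ over $w$ and the other $\zeta_j$, the conditional probability of $E_i$ is less than $p_0$. Fix such values. Then $E_i$ fails for a set of $\zeta_i$ of positive measure in each of $(-5,-4)$ and $(4,5)$.

*Step 2: a tie between the two brackets.* Regard $\tilde F_t(u)$ as a function $f_u(y)$ of $y=r\zeta_i$, and let $f=\min_{u\in B}f_u$. Since $t_i=0$, the derivative of $f_u$ is $(H(\tilde h_i)-\tilde\theta)H'(\tilde h_i)$. It has slope at most one and jumps downward at $\tilde h_i=b$. Hence $f_u(y)-y^2/2$ and $f(y)-y^2/2$ are concave.

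By Step 1, choose $y_-\in(-5r,-4r)$ and $y_+\in(4r,5r)$ at which $f$ is differentiable and some minimizer has $|v_i|\le r$. By (3.12), these minimizers satisfy $r\le\pm(\tilde h_i-b)\le8r$. Thus $|f'(y_\pm)|\le C$. By concavity, all supergradients of $f(y)-y^2/2$ at points of $[y_-,y_+]$ are bounded by $C$.

Consider the set of $y\in[y_-,y_+]$ for which some minimizer has $\tilde h_i\ge b$, and the set for which some minimizer has $\tilde h_i\le b$. Both are closed and nonempty, and they cover the interval. So they share a point $y^*$, with corresponding minimizers $u^+$ and $u^-$. A supergradient of $f_{u^\pm}(y)-y^2/2$ at $y^*$ is also one of $f(y)-y^2/2$. Therefore

$$f_{u^\pm}(y)\le f(y)+C|y-y^*|\quad\text{on }[y_-,y_+].$$

*Step 3: the gain from this scenario.* At $u^\pm$ we have $\pm(\tilde h_i-b)\ge-|y-y^*|$. Using $u^\pm$ as a trial point gives

$$\Phi(t\pm\delta e_i)\le\Phi(t)-\kappa\delta+C|y-y^*|.$$

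The difference $\Phi(t)-\frac12[\Phi(t+\delta e_i)+\Phi(t-\delta e_i)]$ is always nonnegative. By the last inequality, it is at least $\kappa\delta/2$ on an interval of values of $y$ of length $c\delta$. This interval has probability at least $c\delta/r$. Hence

$$\mathbb E\Gamma_{S\cup\{i\}}-\mathbb E\Gamma_S\ge c\delta^2/r.$$

Adding at least $|I'|/2$ indices in this way, starting from the empty set, gives $\mathbb E\Gamma_{I'}\ge cN\delta^2$.

*Step 4: concentration.* For $u\in B$ and any $t$, the derivative of $\tilde F_t(u)$ in $\zeta_i$, $i\in I'$, is at most $r(C+|v_i(u)|)$ in absolute value. So $\Gamma_{I'}$ is $Cr\sqrt{Nr}$-Lipschitz on $[-5,5]^{I'}$. The increasing map that takes the normal law to its truncation is $1$-Lipschitz, so (F3) applies. The probability that $\Gamma_{I'}$ is below half its mean is at most $2\exp(-cN\delta^4/r^3)\le2e^{-cn/K^3}$. ∎

**Theorem 3.1** *Let Assumption 2.1 hold. There are $c,C>0$, depending only on $(b,\Delta)$, such that for all $N\ge Cn$ the following hold with probability at least $1-Ce^{-cn}$:*

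*(i) every $u\in\mathcal L$ is a strict local minimizer and satisfies $\|u\|\le C\sqrt{n/N}$;*

*(ii) $e^{cn}\le|\mathcal L|\le e^{Cn}$;*

*(iii) $cn/N\le\mathrm{diam}\,\mathcal L\le Cn/N$;*

*(iv) at least $e^{cn}$ points $u\in\mathcal L$ satisfy $|h_i(u)-b|\ge cn/N$ for every $i$ with $\|a_i\|^2\ge n/2$.*

**Proof.** For bounded $n$ the claim is empty once $C$ is large. Otherwise we work on the events of Lemmas 3.1(ii), 3.2 and 3.3, and on $E_0$ for both samples. Lemma 3.1 gives (i) and the upper bound in (ii).

Let $u,u'\in\mathcal L$ with $F(u')\le F(u)$ and $R=\|u-u'\|\ge\varepsilon r$. The point $u''$ of Lemma 3.2(b) satisfies $F(u'')\le F(u')+NR^2/800$ by (2.8), a contradiction. This proves the upper bound in (iii).

It suffices to prove the remaining statements for $\tilde F$, which has the same law as $F$. Let $t=\delta w_{I'}$ and let $u'$ be a global minimizer of $\tilde F_t$. By Lemma 3.1(i), Lemma 2.1 applies to it. If $R=\|u'-u_0\|\ge\varepsilon r$, then Lemma 3.2(b), (2.8) and $\tilde F_t(u')\le\tilde F_t(u_0)$ yield

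$$NR^2/50\le\tilde F(u'')-\tilde F(u_0)\le NR^2/800+2\kappa\delta C_1Nr.$$

This implies $r\le120\kappa C_1\delta/\varepsilon^2$, which is false for large $K$. Fix such a $K$. Then $u'\in B$ for every $w$.

If $\|a_i\|^2\ge n/2$, then $\kappa P_{ii}\ge\kappa\|a_i\|^2/\|A\|^2\ge2\delta$. This holds in particular for $i\in I'$. By Proposition 2.2, $u'$ is a local minimizer of $\tilde F$, and $|\tilde h_i(u')-b|\ge\delta$ for all such $i$.

Let $\mathcal S$ be the set of restrictions to $I'$ of the patterns obtained as $w$ varies. By (2.9),

$$\Phi(\delta w_{I'})\ge\Phi(0)-\kappa\delta\max_{\sigma\in\mathcal S}\sum_{i\in I'}\sigma_iw_i.$$

Lemma 3.3 and (F4) now give

$$cN\delta^2\le\kappa\delta\sqrt{2C_1Nr\log|\mathcal S|}.$$

Thus $\log|\mathcal S|\ge cN\delta^2/r\ge cn$. This proves (iv) and the lower bound in (ii).

Finally, $|I'|\le Cn$, so a Hamming ball of radius $c'n$ in $\{\pm1\}^{I'}$ has fewer than $|\mathcal S|$ points if $c'$ is small. Hence two of the minimizers, $u$ and $u'$, have patterns that differ at $c'n$ or more indices of $I'$. It follows that

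$$4c'n\delta^2\le\|A_{I'}(u-u')\|^2\le Cn\|u-u'\|^2,$$

which completes (iii). ∎

## 4 The growth rate for a small tax increment

We now fix $b>0$ and let $n\to\infty$ with $n/N\to p=1/\alpha\in(0,1)$. In this section constants depend only on $(b,p)$. "With high probability" refers to $n\to\infty$ with $\Delta$ fixed, while $o(\cdot)$ refers to the subsequent limit $\Delta\to0$.

Let $h^0=(I-P)Z$. Let $W\sim\mathcal N(0,1-p)$ have density $\varphi_W$, and let $W'$ be an independent standard normal variable. Functions act on vectors entry by entry.

**Lemma 4.1**

*(i) We have $\max_i|P_{ii}-p|\to0$ in probability. For fixed $k\in(0,1/4)$, with high probability all principal submatrices of $P-pI$ of order at most $2kN$ have norm at most $C\sqrt{k\log(1/k)}$.*

*(ii) Let $q$ be piecewise affine with finitely many pieces. The empirical law of the pairs $(h_i^0,(Pq(h^0))_i)$ converges in probability, together with its mean, to the law of*

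$$\big(W,\ p\,q(W)-k_1W+k_2W'\big),$$

*where $k_1,k_2$ depend only on $p$ and $q$.*

**Proof.** The range of $P$ is uniformly distributed. For a unit vector $x$, concentration on the sphere [4] gives $\mathrm{Prob}\{|x^TPx-n/N|>t\}\le2e^{-cNt^2}$. Part (i) follows by a union bound over the coordinate vectors, and over $1/4$-nets of the unit spheres of the coordinate subspaces of dimension $\lfloor2kN\rfloor$. These nets have at most $e^{CkN\log(1/k)}$ points in total.

The vector $h^0$ is rotation invariant and $\|h^0\|^2/N\to1-p$. Given $h^0$, the range of $P$ is uniform among the $n$-dimensional subspaces orthogonal to $h^0$. Let $q^\perp$ be the component of $q(h^0)$ orthogonal to $h^0$. Then

$$Pq(h^0)=p_Nq^\perp+\sqrt{p_N(1-p_N)}\,\|q^\perp\|\,\omega,$$

where $p_N\to p$ in probability and $\omega$ is conditionally uniform on the unit sphere of $\{h^0,q^\perp\}^\perp$. Represent the directions of $h^0$ and $\omega$ by normalized Gaussian vectors. The law of large numbers then gives (ii). ∎

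Put $g=\Delta bp$. The next lemma says that, at every local minimizer, most scenario profits are nearly determined by the data and by their own tax bracket.

**Lemma 4.2** *For small $\Delta$ there is a random vector $y\in\mathbb R^N$ with the following properties.*

*(a) With high probability, every $u\in\mathcal L$ is regular and satisfies*

$$\big|h_i(u)-y_i-g\,1\{h_i(u)>b\}\big|\le\Delta^{1.1} \tag{4.13}$$

*for all but at most $\Delta^{1.1}N$ indices.*

*(b) For each interval $J\subset[b-2g,b+2g]$, the fraction of indices with $y_i\in J$ converges in probability to $(\varphi_W(b)+o(1))\,\mathrm{length}(J)$, where $o(1)$ is uniform in $J$.*

**Proof.** Write $\|x\|_N=\|x\|/\sqrt N$. For $u\in\mathcal L$, let $\chi_i=(1-S_i)/\Delta\in[0,1]$, with $S_i$ as in (2.5). Then

$$\rho=h-\theta\mathbf 1-\Delta f,\qquad f=(b-\theta)\chi+(1+s)(h-b)_+.$$

Since $P\rho=0$ and $(I-P)h=h^0$, we have

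$$h=h^0+\theta P\mathbf 1+\Delta Pf,\qquad\theta\,(1-\overline{P\mathbf 1})=\overline{h^0}+\Delta\big(\overline{Pf}-\overline{(h-b)_+}\big). \tag{4.14}$$

The estimates below hold with high probability, simultaneously for all $u\in\mathcal L$.

We have $\overline{P\mathbf 1}\to p$, $\overline{h^0}\to0$ and $\|f\|_N\le b+|\theta|+2\|h\|_N$. For small $\Delta$, (4.14) therefore gives

$$|\theta|+\|h-h^0\|_N\le C\Delta.$$

In particular $\theta<b$, so $u$ is regular and $\chi_i=1\{h_i>b\}$.

Let $\chi^0_i=1\{h^0_i>b\}$. If $\chi_i\ne\chi_i^0$, then $|h_i^0-b|\le\Delta^{2/3}$ or $|h_i-h_i^0|\ge\Delta^{2/3}$. So $\chi-\chi^0$ has at most $kN$ nonzero entries, where $k=C\Delta^{2/3}$. With $q_0(x)=b\,1\{x>b\}+2(x-b)_+$, we have

$$f=q_0(h^0)+b(\chi-\chi^0)+f',\qquad\|f'\|_N\le C\Delta.$$

The second equation of (4.14) and Lemma 4.1(ii) now give $|\theta-\Delta\theta_0|\le C\Delta^{4/3}$, where

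$$\theta_0=\frac{p\,\mathbb Eq_0(W)-\mathbb E(W-b)_+}{1-p}.$$

Define $y=h^0+\Delta P(q_0(h^0)+\theta_0\mathbf 1)-g\chi^0$, which does not depend on $u$. Then

$$h-y-g\chi=\Delta Pf'+(\theta-\Delta\theta_0)P\mathbf 1+\Delta b(P-pI)(\chi-\chi^0).$$

For each term on the right, we count the entries that exceed $\Delta^{1.1}/3$ in absolute value.

- The first term has at most $C\Delta^{1.8}N$ such entries, by its norm.
- For the second, such an entry requires $|(P\mathbf 1)_i|\ge c\Delta^{-7/30}$. The limiting empirical law of $P\mathbf 1$ is normal, so there are at most $\Delta^2N$ of them.
- For the third, Lemma 4.1(i) bounds the sum of squares over any $\lfloor kN\rfloor$ entries by $C\Delta^2k^2\log(1/k)N$. So there are at most $C\Delta^{17/15}\log(1/\Delta)N$ large entries, this number being smaller than $\lfloor kN\rfloor$.

The total is less than $\Delta^{1.1}N$ for small $\Delta$, which proves (a).

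By Lemma 4.1(ii), the empirical law of $y$ converges to that of $W+\Delta(L(W)+k_2W')$, where $L(x)=2p(x-b)_++p\theta_0-k_1x$. The jump of $q_0$ has been cancelled by $g\chi^0$. The map $x\mapsto x+\Delta L(x)$ is continuous with slopes $1+O(\Delta)$. Conditioning on $W'$ and changing variables proves (b). ∎

**Theorem 4.1** *Let Assumption 2.1 hold. Fix $b>0$ and $\alpha\in(1,\infty)$, and let $z=b/\sqrt{1-1/\alpha}$. For every $\epsilon>0$ there is $\Delta_0>0$ such that, for each fixed $\Delta\in(0,\Delta_0)$,*

$$\mathrm{Prob}\left\{\left|\frac{\log_2|\mathcal L|}{\Delta M}-z\varphi(z)\right|\le\epsilon\right\}\to1\qquad\text{as }M\to\infty,\ N/M\to\alpha.$$

**Proof.** Note that $g\varphi_W(b)N/M\to\Delta z\varphi(z)$. Let $D$ be the number of subsets of $\{1,\dots,N\}$ of size at most $\Delta^{1.1}N$. Then $\log D=o(\Delta)N$.

For the upper bound, observe that whenever (4.13) holds, $y_i$ determines $\sigma_i(u)$ unless $y_i\in[b-g-\Delta^{1.1},b+\Delta^{1.1}]$. Distinct local minimizers have distinct patterns. So Lemma 4.2 gives

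$$\log_2|\mathcal L|\le(1+o(1))g\varphi_W(b)N+\log_2D.$$

For the lower bound, fix a small $\eta>0$ and put $\kappa=(1-\eta)\Delta b/2$ and $\delta=(1-2\eta)g/2$. With high probability $\delta<\kappa P_{ii}$ for all $i$. For $w\in\{\pm1\}^N$, let $u$ be a global minimizer of $F_{\delta w}$ and let $h=h(u)$. Comparison with the point whose profit vector is $h^0$ gives

$$s^2\|h^0-\bar h(I-P)\mathbf 1\|^2\le s^2\|h-\bar h\mathbf 1\|^2\le2F(u)\le\|h^0\|^2+4\kappa\delta N.$$

Expanding the left side shows that $|\bar h|\le C\sqrt\Delta$ for all $w$, with high probability. Thus $\theta(u)\le\bar h\le\eta b$ for small $\Delta$, and Proposition 2.2 applies. It shows that $u\in\mathcal L$, and that $|h_i-b|>(1-2\eta)g$ whenever $\sigma_i(u)\ne w_i$.

Let $I_\eta=\{i:b-g+3\eta g\le y_i\le b-3\eta g\}$. If $i\in I_\eta$ satisfies (4.13), then

$$|h_i-b|\le(1-3\eta)g+\Delta^{1.1}\le(1-2\eta)g,$$

so $\sigma_i(u)=w_i$. Every sign vector on $I_\eta$ therefore agrees with the pattern of some local minimizer except at $\Delta^{1.1}N$ or fewer indices. Consequently

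$$\log_2|\mathcal L|\ge|I_\eta|-\log_2D\ge(1-6\eta-o(1))g\varphi_W(b)N.$$

Since $\eta$ is arbitrary, the theorem follows. ∎

## 5 Portfolio selection with smoothed taxes and constraints

The scenarios stay away from the threshold at the minimizers in Theorem 3.1(iv). This limits what can be gained by smoothing the tax near $\beta$.

**Proposition 5.1** *Let Assumption 2.1 hold, and let $T_\omega$ be any tax function that agrees with $T$ outside $(\beta-\omega,\beta+\omega)$. There are $c,C>0$, depending only on $(b,\Delta)$, such that for $CM\le N\le c\nu M/\omega$, problem (1.3) with $T_\omega$ has at least $e^{cM}$ strict local minimizers with probability at least $1-(C+N)e^{-cM}$.*

**Proof.** All rows satisfy $\|a_i\|^2\ge n/2$ with probability at least $1-Ne^{-n/16}$. At the points in Theorem 3.1(iv), every scenario profit is then at distance greater than $\omega$ from $\beta$. The two SAA objectives coincide near those points. ∎

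**Remark 5.1** Suppose that $T_\omega$ is smooth and convex, and $\omega/\nu$ is small. The bracket in (2.6) changes by $O(\omega/\nu)$, uniformly in $\varsigma\ge1$, so the true problem still has a single nondegenerate stationary point. For fixed $\omega/\nu$ and large $M$, a one-to-one correspondence of the kind in [10] therefore fails throughout $CM\le N\le c\nu M/\omega$.

The model in [15] also forbids short sales and imposes a lower bound on the expected after-tax profit. The lower bound persists when these constraints are slack at $x^*$.

**Proposition 5.2** *Let Assumption 2.1 hold. Suppose that all entries of $x^*$ are positive and that $\lambda=(\mathbb EY_1(x^*)-d)/\nu>0$. Add to (1.3) the constraints $x\ge0$ and $\frac1N\sum_iY_i(x)\ge d$. There are $c,C>0$, depending only on $(b,\Delta)$, such that if*

$$N\ge CM\max\Big\{1,\ \lambda^{-2},\ \max_j\frac{\nu^2(\Sigma^{-1})_{jj}}{(x_j^*)^2}\Big\},$$

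*then the constrained problem has at least $e^{cM}$ strict local minimizers with probability at least $1-Ce^{-cM}$.*

**Proof.** The Cauchy–Schwarz inequality gives $|x_j-x_j^*|\le\nu\sqrt{(\Sigma^{-1})_{jj}}\,\|u\|$. On $E_0$ we have $|\theta(u)-\theta(0)|\le2\|u\|$. By (F3), $|\theta(0)-\mathbb E\theta(0)|\le\lambda/2$ with probability at least $1-2e^{-N\lambda^2/8}$. Theorem 3.1(i) now shows that every point of $\mathcal L$ is feasible, and Theorem 3.1(ii) gives the count. ∎

These results do not cover a riskless asset, an active return constraint, unequal means or nonnormal returns. For a fixed tax increment, they determine $\log|\mathcal L|$ only up to constant factors. They also imply no loss in the order of statistical accuracy, since all local minimizers obey the same bound $C\sqrt{M/N}$. What a larger sample cannot provide in this model is a guarantee that a strict local solution is the global one.

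## Appendix

**Proof of Lemma 3.2.** We estimate probabilities at a fixed $u$ with $\|u\|<\varrho$, separately on each half $J$, and then apply Lemma 3.1(iii). Both $\varrho$ and $r$ are small when $N/n$ is large.

Part (a). Given $h_i(u)\in[b-r,b+r]$, the conditions $|Z_i|\le b+1$ and $\|a_i\|^2\ge n/2$ hold together with probability at least $1/2$. Also, $a_i$ is conditionally normal, with mean of norm at most one and covariance at most the identity. By (F2), (F1) and $Nr\ge n$, each of the following events has probability at most $Ce^{-cNr}$, for suitable $c_1$ and $C_1$:

- fewer than $c_1Nr$ indices of $J\cap I(u)$ satisfy $|h_i(u)-b|\le r/2$;
- the set $J(u)=\{i\in J:|h_i(u)-b|<r\}$ has more than $C_1Nr/2$ elements;
- $\|A_{J(u)}\|^2>C_1Nr/2$.

Each condition defines an open set of points $u$. Lemma 3.1(iii) bounds the probability that one of them holds at a local minimizer by $C^ne^{-cKn}$, apart from the exceptional events of that lemma. This is at most $e^{-n}$ for large $K$.

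Part (b). Fix $R\in[\varepsilon r,2R_0]$ and $x$ with $R\le\|x\|\le2R$. For one scenario, put $h=Z+a^Tu$, $v=a^Tx$ and $\gamma=\tilde Z-Z$. With $\psi_1=H$ and $\psi_2=H^2/2$, define

$$X_j=\psi_j(h+\gamma+v)-\psi_j(h+\gamma)-\psi_j'(h)v\qquad(j=1,2),$$

$$X_3=H(h+\gamma),\qquad X_4=H(h+\gamma)-H(h),\qquad X_5=H'(h)v.$$

Expanding the sample variances gives

$$\frac{\tilde F(u+x)-\tilde F(u)-\nabla F(u)^Tx}N=\bar X_2-\bar X_3\bar X_1-\bar X_4\bar X_5-\tfrac12(\bar X_1+\bar X_5)^2. \tag{A.1}$$

The pairs $(h+\gamma,v)$ and $(h,v)$ have the same law. So replacing the averages in (A.1) by expectations produces the left side of (2.7).

Let $\omega=R+r$ and $Y=|v|+|\gamma|$. Each $\psi_j'$ is Lipschitz apart from a bounded jump at $b$. Hence

$$|X_j|\le C|v|\big(Y+1\{|h-b|\le Y\}\big)\qquad(j=1,2).$$

We claim that

$$\mathbb E|X_j|^k\le k!\,C^kR^k\omega\qquad(j=1,2,\ k\ge1). \tag{A.2}$$

Gaussian moment bounds give this for the term $|v|Y$, and also for the indicator term when $\omega>1/4$. For $\omega\le1/4$, write $v=\lambda_1h+v'$ and $\gamma=\lambda_2h+\gamma'$, with $(v',\gamma')$ independent of $h$, $|\lambda_1|\le2R$ and $|\lambda_2|\le2r$. The event $|h-b|\le Y$ then implies

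$$|h-b|\le Y':=4\omega b+2|v'|+2|\gamma'|,\qquad|v|\le|v'|+2R(b+Y').$$

Integrating first over $h$, whose density is bounded, proves (A.2).

The same computation with $\gamma=0$ and $\omega=R$, together with the equality of laws, gives $|\mathbb EX_1|\le CR^2$. Also $|\mathbb EX_3|\le C$, $\mathbb EX_4=0$ and $|\mathbb EX_5|\le CR$.

Fix a small constant $\eta$. On each half, require the averages of $X_1,\dots,X_5$ to differ from their expectations by at most

$$\eta R^2,\quad\eta R^2,\quad\eta,\quad\eta R,\quad\eta R,$$

respectively. By (F2), (A.2), $|X_4|\le|\gamma|$ and $|X_5|\le|v|$, these requirements fail with probability at most

$$C\exp(-cNR^2/\omega)\le C\exp(-c\varepsilon NR).$$

When they hold, (2.7) shows that (A.1) is at least $\|x\|^2/30-C\eta R^2\ge\|x\|^2/40$. Failure is an open condition at regular points $u$. Taking $\gamma=0$ gives the same conclusions with $F$ in place of $\tilde F$.

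For each $R_k=2^k\varepsilon r\le2R_0$, choose an $(R_k/40)$-net of the shell $\{R_k\le\|x\|\le2R_k\}$ with at most $161^n$ points. By Lemma 3.1(iii), the requirements hold for all local minimizers and all net points, apart from the exceptional events of that lemma and an event of probability at most

$$\sum_{k\ge0}C^n\exp(-c2^k\varepsilon^2Kn).$$

This sum is at most $e^{-n}$ for large $K$.

Given $u\in\mathcal L$ and $u'$ as in (b), choose a net point $x$ within $\|u'-u\|/40$ of $u'-u$, and put $u''=u+x$. Since $\nabla F(u)=0$, both increments in (b) are at least $N\|x\|^2/40\ge N\|u'-u\|^2/50$. ∎
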